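# A short proof of the optimal curing theorem for epidemics over a community network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stopping an epidemic at minimum cost is easier when the contact network has a regular community structure. For the mean-field susceptible–infected–susceptible model, Ottaviano, De Pellegrini, Bonaccorsi and Van Mieghem showed that an equitable partition into $n$ communities reduces the epidemic threshold and the optimal curing problem to dimension $n$. For policies with two curing levels, they gave an $\varepsilon$-approximation algorithm with stated complexity $O(n^{3.373}\log(n/\varepsilon))$. We give a short, self-contained proof of these guarantees. First, we obtain the reduction, the convexity of the problem and a feasibility test from one elementary stability criterion. Then, we replace the original search by a single loop, which tests three points and removes at least a quarter of a rectangle. The argument gives complexity $O(n^{3}\log(n/\varepsilon))$ and also covers directed networks.

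*Keywords:* heterogeneous SIS model, equitable partitions, optimal curing, convex optimization.

*Math Subject Classification:* 92D30, 15B48, 90C25.

## 1. Introduction

Whether an infection persists in a population depends both on who meets whom and on how quickly the infected are treated. Since treatment is costly, one looks for the cheapest curing rates that still lead to extinction. In practice such rates are often set for whole schools, hospitals or towns, and the computation should then scale with the number of these communities.

In the mean-field model of Lajmanovich and Yorke [2], developed for networks by Van Mieghem et al. [3], extinction is decided by the spectrum of one matrix. Preciado et al. [4] use this fact to allocate resources by geometric programming, and Mai et al. [5] give a distributed algorithm for node-specific curing rates. Bonaccorsi et al. [6] reduce the dynamics on undirected networks by means of equitable partitions. Ottaviano et al. [1] extend the reduction to weighted digraphs and apply it to optimal curing. Their result is the subject of this note.

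### 1.1 Outline and main results

For a network with an equitable partition into $n$ communities, the main result of [1] has three parts.

1. **Reduction.** The epidemic threshold is determined by the $n\times n$ quotient matrix, and optimal curing per community is a convex problem in $n$ variables.
2. **Correctness.** For two curing levels and a symmetric quotient matrix, there is an algorithm that finds a feasible policy whose cost is within $\varepsilon$ of the optimum.
3. **Complexity.** This can be done in $O(n^{1+\ell}\log(n/\varepsilon))$ operations, with $\ell=2.373$.

We prove the first part in Propositions 3.1 and 4.1, and the other two in Theorems 4.1 and 4.2. We need neither symmetry nor strong connectivity, and the exponent $1+\ell$ becomes $3$. The simplification comes mainly from a change of algorithm: we establish the guarantees for a new routine and do not re-analyze the one in [1]. Beyond elementary linear algebra, the proofs use only Gershgorin's disc theorem.

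Sec. 2 recalls the model and states the stability criterion. Sec. 3 treats community networks. Sec. 4 contains the algorithm, its analysis and a comparison with earlier arguments. Two short matrix proofs and an example are in the Appendix.

## 2. The epidemic network model

Inequalities between vectors or matrices are meant entrywise, so $x>0$ says that every entry of $x$ is positive. We write $\mathbf 1$ for the all-one vector. The *stability modulus* $r(M)$ is the largest real part of an eigenvalue of $M$.

### 2.1 Heterogeneous SIS mean-field model

Consider $N$ nodes. Node $w$ infects node $v$ at rate $\beta_{vw}\ge 0$, and node $v$ is cured at rate $d_v$. The infection probabilities obey

$$\frac{dp_v}{dt}=(1-p_v)\sum_{w=1}^N\beta_{vw}\,p_w-d_v\,p_v,\qquad v=1,\dots,N. \tag{2.1}$$

Set $B=(\beta_{vw})$ and $D=\operatorname{diag}(d_v)$. For irreducible $B$ and positive curing rates, all solutions in $[0,1]^N$ tend to zero if and only if $r(B-D)\le0$ [2]. As in [1], we therefore call a policy *feasible* when $r(B-D)\le 0$. The result of [2] motivates this definition and is not used in our proofs.

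### 2.2 A stability criterion

The following fact is classical in the theory of M-matrices [7, Ch. 6]. We prove it in Sec. 6.1.

**Lemma 2.1.** *Let $M$ be a real square matrix with nonnegative off-diagonal entries. The following are equivalent:*

*(a) $r(M)<0$;*

*(b) $M$ is invertible and $-M^{-1}\mathbf 1>0$;*

*(c) $Mx<0$ for some $x>0$.*

## 3. Community networks

**Definition 3.1.** A partition of the nodes into nonempty communities $V_1,\dots,V_n$ is *equitable* if there are numbers $q_{ij}$ such that

$$\sum_{w\in V_j}\beta_{vw}=q_{ij}\qquad\text{for all } v\in V_i .$$

The nonnegative matrix $Q=(q_{ij})$ is its *quotient matrix*.

This is only the "outward" half of the definition in [1], so it includes all the partitions considered there.

Suppose that every node of $V_i$ is cured at rate $\bar\delta_i$. Write $\bar\Delta=(\bar\delta_1,\dots,\bar\delta_n)$ and $\bar D=\operatorname{diag}(\bar\Delta)$. On states that are constant in each community, (2.1) becomes an $n$-dimensional system of the same form, with $Q$ and $\bar D$ in place of $B$ and $D$. The two systems have the same threshold, as we show in Sec. 6.2.

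**Proposition 3.1 (Reduction).** *For every $\bar\Delta\in\mathbb R^n$, we have $r(B-D)=r(Q-\bar D)$.*

**Remark 3.1.** The quotient matrix used in [1] is the transpose of $\Lambda^{1/2}Q\Lambda^{-1/2}$, where $\Lambda=\operatorname{diag}(|V_i|)$. Substituting it for $Q$ does not change the spectrum of $Q-\bar D$. From now on we use only Proposition 3.1 and $Q\ge0$, so either matrix may serve as the input.

## 4. Optimization for networks with equitable partitions

Curing community $V_i$ at rate $\bar\delta_i$ costs a fixed positive multiple of $\bar\delta_i$, and $U$ denotes the total cost. It is convenient to work with the strictly feasible policies. Define

$$\Gamma=\{\bar\Delta\in\mathbb R^n:\ r(Q-\bar D)<0\},\qquad L=1+\max_i\sum_j q_{ij}.$$

**Proposition 4.1 (Convexity).** *The set $\Gamma$ is convex, consists of positive vectors and contains $L\mathbf 1$. Increasing coordinates of a point of $\Gamma$ gives a point of $\Gamma$. The set of feasible policies is also nonempty and convex.*

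*Proof.* Put $x_i=e^{y_i}$ in Lemma 2.1(c). Then $\bar\Delta\in\Gamma$ if and only if some $y\in\mathbb R^n$ satisfies

$$\bar\delta_i>\sum_j q_{ij}\,e^{\,y_j-y_i},\qquad i=1,\dots,n. \tag{4.1}$$

The right-hand sides are convex in $y$. Hence the solutions $(\bar\Delta,y)$ form a convex set, and so does its projection $\Gamma$. The other claims on $\Gamma$ can be read from (4.1), taking $y=0$ for $L\mathbf 1$.

Adding $\eta$ to every rate lowers $r$ by $\eta$. The feasible set is therefore $\bigcap_{\eta>0}(\Gamma-\eta\mathbf 1)$, which is convex and contains $\Gamma$. ∎

Minimizing $U$ over the feasible policies is thus a convex problem in $n$ variables whose constraint involves only $Q$. This completes the first part of the result.

### 4.1 Two-level curing problem

Now let the communities be of two types, both of which occur. *Central* communities are cured at rate $\delta_0$ and *terminal* ones at rate $\delta_1$. Let $\hat c_0,\hat c_1>0$ be the sums of the cost coefficients over all central nodes and over all terminal nodes.

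**Problem 4.1 (Two-level formulation).**

$$\begin{aligned}&\text{minimize}&& U=\hat c_0\delta_0+\hat c_1\delta_1\\ &\text{subject to}&& r(Q-\bar D)\le0,\qquad \delta_0,\delta_1\ge0 .\end{aligned}$$

For a symmetric quotient matrix, the spectral constraint says that $\bar D-Q$ is positive semidefinite, and we recover the problem of [1, Sec. 5.1].

Let $U^*$ be the optimal value. It is also the infimum of $U$ over the two-level policies in $\Gamma$, since adding any $\eta>0$ to both rates moves a feasible policy into $\Gamma$.

### 4.2 Properties of the two-level problem

We represent a policy by the point

$$(s,u)=(\hat c_0\delta_0,\ \hat c_0\delta_0+\hat c_1\delta_1),$$

so that its height is its cost. Let $K\subset\mathbb R^2$ be the set of points representing two-level policies in $\Gamma$. Then $U^*$ is the infimum of the heights of the points of $K$.

By Proposition 4.1, the set $K$ is convex and lies in $\{0<s<u\}$. Spending an extra amount $h$ on either type preserves strict feasibility, that is,

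$$(s,u)\in K,\ h\ge0\quad\Longrightarrow\quad (s,u+h)\in K\ \text{ and }\ (s+h,u+h)\in K. \tag{4.2}$$

**Definition 4.1.** An *enclosure* is a pair $(R,z)$, where $R$ is a closed axis-parallel rectangle, $z$ is a point of $K$ on the top side of $R$, and every point of $K$ that is not higher than $z$ lies in $R$.

Put $U_0=(\hat c_0+\hat c_1)L$. The policy $\delta_0=\delta_1=L$ gives the point $(\hat c_0L,U_0)\in K$. Since $K\subset\{0<s<u\}$, this point and the square $[0,U_0]^2$ form an enclosure.

### 4.3 Three-point algorithm

Fix $0<\varepsilon<U_0$. (For larger $\varepsilon$, the policy $\delta_0=\delta_1=L$ already suffices.) The algorithm in Tab. 1 shrinks the initial enclosure.

**Table 1.** `ThreePointSearch`$(Q,\hat c_0,\hat c_1,\varepsilon)$

> **Initialize** $R=[0,U_0]^2$ and $z=(\hat c_0L,U_0)$.
>
> **Repeat** $T=\lceil 5\log_2(U_0/\varepsilon)\rceil$ times:
>
> Translate and rescale the two axes to obtain local coordinates in which $R=[-2,2]\times[-4,0]$. In these coordinates, let
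> $$a_-=(-1,0),\qquad a_+=(1,0),\qquad b=(0,-1).$$
>
> 1. If $b\in K$, remove the top quarter of $R$ and set $z=b$.
> 2. Else, if some $a\in\{a_-,a_+\}$ is not in $K$, cut $R$ along the vertical line through $a$ and keep the part containing $z$.
> 3. Else, remove the bottom quarter of $R$.
>
> **Return** the policy represented by $z$.

**Lemma 4.1 (Shrinking).** *Each round turns an enclosure into an enclosure with at most $3/4$ of the area.*

*Proof.* The area bound is clear, and in case 1 the new pair is an enclosure by definition. In the other two cases, it suffices to show that no point of $K$ is removed.

In case 2 we have $z\ne a$, so the cut is well defined. Suppose that a point of $K$ is removed. Raise it vertically to the top side of $R$; by (4.2) it stays in $K$. Now $a$ lies between this point and $z$, so $a\in K$ by convexity, a contradiction.

In case 3 we have $a_\pm\in K$ and $b\notin K$. Suppose that a point of $K$ is removed. Raising it gives a point $(\xi,-3)\in K$ with $|\xi|\le2$. The point $(-\xi/2,0)$ lies between $a_-$ and $a_+$, so it is in $K$ too. Hence

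$$b=\tfrac13\,(\xi,-3)+\tfrac23\,(-\xi/2,\,0)\in K,$$

a contradiction. ∎

**Theorem 4.1 (Correctness).** *The policy returned by* `ThreePointSearch` *has positive rates, satisfies $r(B-D)<0$ and costs at most $U^*+\varepsilon$.*

*Proof.* The final pair $(R,z)$ is an enclosure by Lemma 4.1. In particular $z\in K$, which gives the first two claims by Propositions 4.1 and 3.1. Since $(3/4)^5<1/4$,

$$\operatorname{area}(R)\le(3/4)^T\,U_0^2\le\varepsilon^2 .$$

Let $(s,u)\in K$ be lower than $z$ by an amount $h>0$, in the original coordinates. By (4.2), the points $(s,u)$, $(s,u+h)$ and $(s+h,u+h)$ belong to $K$. None of them is higher than $z$, so all three lie in $R$. Both sides of $R$ therefore have length at least $h$, and $h\le\varepsilon$. ∎

As in [1], we count exact arithmetic operations, with the quotient matrix as input.

**Theorem 4.2 (Complexity).** `ThreePointSearch` *solves at most $3T$ linear systems of order $n$ and uses $O(n^3\lceil\log_2(U_0/\varepsilon)\rceil)$ operations. If $\hat c_0+\hat c_1$ and $\max_{i,j} q_{ij}$ are treated as constants, as they are in [1], this is $O(n^3\log(n/\varepsilon))$.*

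*Proof.* By Lemma 2.1(b), a point belongs to $K$ if and only if the system $(\bar D-Q)x=\mathbf 1$ of the corresponding policy has a unique solution and that solution is positive. Gaussian elimination decides this in $O(n^3)$ operations. Each round needs at most three such tests and $O(1)$ further operations. Finally, $U_0\le(\hat c_0+\hat c_1)(1+n\max_{i,j} q_{ij})$. ∎

*Existing results.* The proof in [1] uses Perron–Frobenius theory for the reduction and for the strict monotonicity of the largest eigenvalue. With continuity of eigenvalues, it then constructs the boundary of the feasible region as a decreasing function and locates a compact search set. Two bisections find the corners of this set. A third follows a subgradient along the boundary, and calls a fourth to evaluate the boundary function. Our proof needs none of these steps, because it never computes a boundary point or an eigenvalue.

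This also matters for the complexity. The inner and outer loops in [1] each have logarithmic length, so multiplying the counts given there yields a squared logarithm. The same happens if a search that tolerates approximate function values, such as that of Arya et al. [8], is combined with an inner bisection. A single loop gives the stated single logarithm directly.

General cutting-plane methods [9] also reach a single logarithm in the plane. They require separating lines, together with either Grünbaum's centroid inequality or the analysis of the ellipsoid update. Obtaining separation from membership tests takes a further argument [10]. We borrow from these methods the idea of bounding the error by an area, but our cuts need only Lemma 4.1.

The closest antecedent of that lemma is the one-dimensional algorithm of Agarwal et al. [11] for convex minimization with noisy values; see also Bachoc et al. [12]. It samples the three quartiles of an interval, and either discards a quarter or certifies by convexity that the function is nearly flat. Our round adapts this idea to membership tests. Treating position and cost as the two sides of one rectangle removes the need for confidence intervals and nested epochs.

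Propositions 3.1 and 4.1 are known facts, reproved here from one lemma. For equitable quotients of nonnegative matrices, see also You et al. [13]. The convexity is due to Cohen [14], and the substitution in (4.1) is the usual one of geometric programming [4].

## 5. Conclusions

We have proved the reduction, approximation and complexity guarantees of [1] from a stability criterion and a three-case argument about a planar convex set. The resulting algorithm has one loop and uses only Gaussian elimination. For general nonsymmetric quotient matrices, [1] passes to the Hermitian part and obtains a possibly suboptimal policy. Here the same algorithm approximates the true two-level optimum in that case as well.

## 6. Appendix

### 6.1 Proof of Lemma 2.1

(a) ⇒ (b). If $r(M)<0$, then $M$ is invertible and $e^{tM}$ decays exponentially, so

$$-M^{-1}\mathbf 1=\int_0^\infty e^{tM}\mathbf 1\,dt .$$

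Choose $\gamma$ with $M+\gamma I\ge0$. The exponential series gives $e^{tM}\mathbf 1=e^{-\gamma t}e^{t(M+\gamma I)}\mathbf 1\ge e^{-\gamma t}\mathbf 1>0$, so the integral is positive.

(b) ⇒ (c). Take $x=-M^{-1}\mathbf 1$.

(c) ⇒ (a). Let $X=\operatorname{diag}(x)$. The matrix $X^{-1}MX$ has nonnegative off-diagonal entries and negative row sums. Hence its Gershgorin discs, whose union contains the spectrum of $M$, lie in the open left half-plane. ∎

### 6.2 Proof of Proposition 3.1

Let $Z$ be the $N\times n$ matrix defined by $(Zx)_v=x_i$ for $v\in V_i$. Fix $\lambda\in\mathbb R$, and put $M=B-D-\lambda I$ and $\bar M=Q-\bar D-\lambda I$. Definition 3.1 gives $MZ=Z\bar M$, and Lemma 2.1 applies to both matrices.

If $r(\bar M)<0$, choose $x>0$ with $\bar Mx<0$. Then $Zx>0$ and $MZx=Z\bar Mx<0$, so $r(M)<0$.

If $r(M)<0$, then $Z\bar M=MZ$ is injective, so $\bar M$ is invertible. The vector $x=-\bar M^{-1}\mathbf 1$ satisfies $MZx=-\mathbf 1$, and hence $Zx=-M^{-1}\mathbf 1>0$. Thus $x>0$ and $r(\bar M)<0$.

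Therefore $r(B-D)<\lambda$ if and only if $r(Q-\bar D)<\lambda$. Since $\lambda$ is arbitrary, the two moduli are equal. ∎

### 6.3 Example: symmetric weights

This example is not needed above. It shows that, for symmetric $B$, no search is required once the restriction to two levels is dropped. Let the cost be $\sum_v c_vd_v$ with $c_v>0$, and set

$$x_v=\sqrt{c_v},\qquad d_v=\sum_w\beta_{vw}\sqrt{c_w/c_v}.$$

Then $(B-D)x=0$, so Lemma 2.1(c), applied to $B-D-\eta I$ for every $\eta>0$, shows that $D$ is feasible. For any feasible $D'$, the matrix $D'-B$ is positive semidefinite. Its cost therefore satisfies

$$x^TD'x\ge x^TBx=x^TDx,$$

so $D$ is optimal. If the cost coefficients are constant in each community of an equitable partition, so are these rates. For equal costs and unweighted graphs, this is the degree-proportional policy, whose optimality Chen et al. [15] prove by the same test-vector argument.

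## References

[1] S. Ottaviano, F. De Pellegrini, S. Bonaccorsi and P. Van Mieghem. Optimal curing policy for epidemic spreading over a community network with heterogeneous population. arXiv:1602.04679, 2016.

[2] A. Lajmanovich and J. A. Yorke. A deterministic model for gonorrhea in a nonhomogeneous population. *Mathematical Biosciences*, 28:221–236, 1976.

[3] P. Van Mieghem, J. Omic and R. Kooij. Virus spread in networks. *IEEE/ACM Transactions on Networking*, 17(1):1–14, 2009.

[4] V. M. Preciado, M. Zargham, C. Enyioha, A. Jadbabaie and G. J. Pappas. Optimal resource allocation for network protection against spreading processes. *IEEE Transactions on Control of Network Systems*, 1(1):99–108, 2014.

[5] V. S. Mai, A. Battou and K. Mills. Distributed algorithm for suppressing epidemic spread in networks. *IEEE Control Systems Letters*, 2, 2018. doi:10.1109/LCSYS.2018.2844118.

[6] S. Bonaccorsi, S. Ottaviano, D. Mugnolo and F. De Pellegrini. Epidemic outbreaks in networks with equitable or almost-equitable partitions. *SIAM Journal on Applied Mathematics*, 75(6):2421–2443, 2015.

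[7] A. Berman and R. J. Plemmons. *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.

[8] S. Arya, G. D. da Fonseca and D. M. Mount. Approximate convex intersection detection with applications to width and Minkowski sums. arXiv:1807.00484, 2018.

[9] S. Bubeck. Convex optimization: algorithms and complexity. *Foundations and Trends in Machine Learning*, 8(3–4):231–357, 2015.

[10] Y. T. Lee, A. Sidford and S. S. Vempala. Efficient convex optimization with membership oracles. arXiv:1706.07357, 2017.

[11] A. Agarwal, D. P. Foster, D. Hsu, S. M. Kakade and A. Rakhlin. Stochastic convex optimization with bandit feedback. *SIAM Journal on Optimization*, 23(1):213–240, 2013.

[12] F. Bachoc, T. Cesari, R. Colomboni and A. Paudice. A near-optimal algorithm for univariate zeroth-order budget convex optimization. arXiv:2208.06720, 2022.

[13] L. You, M. Yang, W. So and W. Xi. On the spectrum of an equitable quotient matrix and its application. *Linear Algebra and its Applications*, 577:21–40, 2019.

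[14] J. E. Cohen. Convexity of the dominant eigenvalue of an essentially nonnegative matrix. *Proceedings of the American Mathematical Society*, 81:657–658, 1981.

[15] H. Chen, G. Li, H. Zhang and Z. Hou. Optimal allocation of resources for suppressing epidemic spreading on networks. arXiv:1702.08444, 2017.
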